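\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Fill}{fill}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Filling cycles in subset partition graphs:\\ a subexponential bound and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The dimension reduction property forces a subset partition graph to have
  at most quasi-polynomial diameter. We ask what remains of this bound when pairs of vertices
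  are replaced by cycles, and paths by fillings modulo~$2$.
  For every fixed $k$, we show that a $k$-dimensional cycle $z$ in a simple polytope
  with $n$ facets bounds a chain of at most $|z|\exp(O(n^{1-\delta}))$ faces, where $\delta = \delta(k) > 0$.
  For cycles in the graph, the factor is $\exp(O(n^{2/3}\log^2 n))$.
  The proof uses only a homological form of dimension reduction,
  so it applies to the duals of all simplicial spheres.

  For large $d$ and $n \geq d^{3+\epsilon}$, we also construct simplicial $(d-1)$-spheres
  with at most $n$ vertices in which a dual cycle of length at most $n$
  needs $n^{\Omega(d)}$ cells to be filled.
  This is optimal up to the constant in the exponent.
  It shows that, for spheres, the exponent $2/3$ cannot be lowered below $1/3$.
\end{abstract}

\section{Introduction}

A $d$-dimensional polytope with $n$ facets can have exponentially many vertices,
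but by the theorem of Kalai and Kleitman~\cite{KK92}
any two of them are joined by a path of $n^{O(\log d)}$ edges.
A polynomial bound is not possible: a disproof of the polynomial Hirsch conjecture
has recently appeared~\cite{Ope26}, see the account in~\cite{BDM26}.
A path is a one-dimensional chain with prescribed boundary,
so the diameter problem is the first in a sequence of isoperimetric problems.
The next one asks how many two-dimensional faces are needed to fill a cycle in the graph.
Counting all faces gives a bound that is exponential in $n$,
and we are not aware of a subexponential bound in the literature.

For the diameter, combinatorial abstractions show which property of polytopes is responsible
for the upper bound. We use the framework of Kim~\cite{Kim11}.
Let $S$ be a set of $n$ \emph{symbols} and let $\cA \subseteq \binom{S}{d}$.
A \emph{$d$-dimensional subset partition graph} is a connected graph $G$
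whose vertices are the classes of a partition of $\cA$.
Its \emph{restriction} $G|_F$ keeps only the sets that contain $F$, and removes $F$ from each of them.
We say that $G$ satisfies
\begin{itemize}
  \item the \emph{singleton property}, if every class consists of one set;
  \item \emph{strong adjacency}, if two classes are adjacent exactly when they contain
    sets with $d-1$ common symbols;
  \item \emph{end-point count}, if no $(d-1)$-set lies in more than two members of $\cA$; and
  \item \emph{dimension reduction}, if every non-empty restriction is connected.
\end{itemize}
Dimension reduction alone implies that the diameter is at most $n^{1+\log_2 d}$~\cite{EHRR10};
see~\cite{BK14,BM26} for further bounds under this and related assumptions.
The other three properties allow exponential diameter,
as Hähnle~\cite{Hah12} showed using Lovász' Local Lemma,
and even diameter $n^{\Theta(d)}$ in fixed dimension~\cite{CS16}.
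Hähnle asks which graph structures are of interest beyond paths,
and observes that cycles are an obstacle to preserving dimension reduction.
This suggests a version of dimension reduction that takes cycles into account.

Following Adler and Dantzig~\cite{AD74}, we call $G$ an \emph{abstract polytope}
if it has all four properties and no $(d-1)$-set lies in exactly one member of $\cA$.
A \emph{$j$-cell} of $G$ is a set of $d-j$ symbols contained in a member of $\cA$.
Its boundary is the sum of the $(j-1)$-cells that contain it as a subset.
All chains have coefficients in $\Z_2$, and $|z|$ is the number of cells in the chain $z$.
A \emph{$j$-cycle} is a $j$-chain without boundary or, for $j = 0$, a sum of an even number of vertices.

\begin{definition}
  An abstract polytope $G$ satisfies \emph{dimension reduction of order $k$} if,
  in every restriction of $G$, every $j$-cycle with $j \leq k$ is a boundary.
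  For a $k$-cycle $z$ we then put $\Fill(z) = \min\{ |y| : \partial y = z \}$.
  We write $f_k(G)$ for the least $f \geq 1$ such that $\Fill(z) \leq f|z|$ for all $k$-cycles $z$.
\end{definition}

Order $0$ is ordinary dimension reduction, and $f_0(G)$ is at most the diameter.
The graph of a simple polytope satisfies dimension reduction of every order,
and its cells correspond to the faces of the polytope.
The dual graph of a simplicial $(d-1)$-sphere does so too,
because the chain complex of $G|_F$ is the augmented cochain complex of the link of $F$.

For a sphere, $\min |z|/\Fill(z)$ is the unnormalized Cheeger constant $h^{d-2-k}$,
or coboundary expansion, of Linial and Meshulam~\cite{LM06} and Gromov~\cite{Gro10}.
The closest earlier work that we know is by Kozlov and Meshulam~\cite{KM18}.
They show that $h^{d-2}$ equals $2$ divided by the diameter of the dual graph,
and they bound other Cheeger constants of highly symmetric complexes by chain homotopies.
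Fillings in the cube were studied by Dotterrer~\cite{Dot12}.

We prove two results.
First, for fixed $k$, dimension reduction of order $k$ implies
\[ f_k(G) \leq \exp\bigl(O(n^{1-2/(k+2)!}\log^2 n)\bigr), \]
see Theorem~\ref{thm:upper}.
For $k = 0$ this is the quasi-polynomial bound of Kalai and Kleitman,
and for every fixed $k$ it is a subexponential isoperimetric inequality for all simple polytopes.
Second, no quasi-polynomial bound follows from these assumptions when $k = 1$.
For large $d$ and $n \geq d^{3+\epsilon}$, Theorem~\ref{thm:lower} gives
piecewise linear (PL) spheres with $f_1(G) \geq n^{\Omega(d)}$,
whereas there are at most $n^d$ two-dimensional cells altogether.
We do not claim that these spheres are polytopal.
Together, the theorems place the largest value of $f_1$ on spheres with at most $n$ vertices
between $\exp(n^{1/3-o(1)})$ and $\exp(n^{2/3+o(1)})$.

\section{Obtaining small fillings}

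Fix $k \geq 1$, and let $G$ be a $d$-dimensional abstract polytope on $n$ symbols
that satisfies dimension reduction of order $k$.
Implied constants in this section depend only on $k$.

Our goal is to reduce the filling problem in $G$ to filling problems in restrictions
by many symbols at once. There are two steps.
We first push every cycle onto polynomially many vertices, chosen independently of the cycle,
in such a way that each piece of the homotopy stays in a restriction by a large set.
The resulting cycles lie in a vector space of polynomial dimension.
In the second step, we cancel them using a basis of that space.

The vertices are selected with the following lemma.
For $m = 1$ it is the Johnson bound of coding theory.
The powers in its proof are in the spirit of dependent random choice~\cite{FS11}.

\begin{lemma}
  \label{lemma:net}
  Let $U^1, \dots, U^m$ be sets of size $u$, let $1 \leq b \leq u$, and put $t = \lceil \log_2 2m \rceil$.
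  Consider finitely many items $x$, each with $b$-element subsets $W^i_x \subseteq U^i$ for $i \in [m]$.
  Then one can select at most $2(u/b)^{mt}$ items such that every item $x$ has a selected item $y$ with
  $|W^i_x \cap W^i_y| \geq b^2/(2u)$ for all $i$.
\end{lemma}
\begin{proof}
  Put $\mu = b^2/u$ and $X_i(x,y) = |W^i_x \cap W^i_y|$.
  Select a maximal family in which any two distinct items have $X_i < \mu/2$ for some $i$.
  It suffices to bound its size $M$.
  For every subfamily $I$, count the members of $I$ whose $i$-th set contains
  a given $t$-tuple from $U^i$. The Cauchy--Schwarz inequality gives
  \begin{equation}
    \label{eq:cs}
    \sum_{x,y \in I} X_i(x,y)^t \geq \frac{(|I| b^t)^2}{u^t} = |I|^2 \mu^t .
  \end{equation}
  Let $\omega = \prod_j X_j^t$ and $\omega_i = \prod_{j \neq i} X_j^t$.
  The sums below run over ordered pairs of selected items.
  Fix a $t$-tuple from each $U^j$, $j \neq i$, and apply~\eqref{eq:cs} to the items that contain all these tuples.
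  Summing over the choices of tuples, we get $\sum \omega \geq \mu^t \sum \omega_i$.
  The pairs with $X_i < \mu/2$ therefore contribute at most
  $(\mu/2)^t \sum \omega_i \leq \frac{1}{2m} \sum \omega$ to $\sum\omega$.
  Hence the pairs with $x = y$ contribute at least half, that is, $M b^{mt} \geq \frac12 \sum \omega$.
  The count that gave~\eqref{eq:cs}, applied to all $m$ coordinates at once, shows that
  $\sum \omega \geq M^2 \mu^{mt}$. So $M \leq 2(b/\mu)^{mt}$.
\end{proof}

Let $Y$ be the barycentric subdivision of the $k$-skeleton of $G$.
Its simplices are the nested sequences of cells of dimension at most $k$,
and we order the vertices of each simplex by dimension.
Let $F(s)$ be the cell of highest dimension in the simplex $s$.
Thus $d-k \leq |F(s)| \leq d$, and $s' \subseteq s$ implies $F(s') \supseteq F(s)$.
Fix a set $A(s) \in \cA$ containing $F(s)$.

A \emph{flag} of a $j$-simplex $s$ is a sequence $s_0 \subset \dots \subset s_j = s$ with $\dim s_i = i$.
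The vertex orders give a correspondence between the $(j+1)!$ flags of any two $j$-simplices. Put
\[ r(d) = 2^{-(k+2)^2} \, \frac{d^{k+2}}{n^{k+1}} . \]

\begin{lemma}
  \label{lemma:centers}
  If $r(d) \geq k$, then there is a map $C$ from the simplices of $Y$ to $\cA$
  that takes $n^{O(1)}$ values and satisfies
  \[ |F(s_k) \cap C(s_0) \cap \dots \cap C(s_k)| \geq r(d) \]
  for every flag $s_0 \subset \dots \subset s_k$ of a $k$-simplex.
\end{lemma}
\begin{proof}
  Let $b_{-1} = n$, $b_0 = \lceil d/2 \rceil$, $\beta_j = b_j^2/(4b_{j-1})$ and $b_{j+1} = \lceil \beta_j \rceil$.
  By induction, $b_j/b_{j-1} \geq 4^{-j} d/(2n)$. For $0 \leq j \leq k$ it follows that
  \[ \beta_j \geq n \Bigl(\frac{d}{2n}\Bigr)^{j+2} 2^{-(j+1)(j+2)} \geq r(d) \geq k. \]
  For $j = 0, \dots, k$ we will choose a $b_j$-element set $W(\phi) \subseteq F(s)$
  for every flag $\phi$ of a $j$-simplex $s$.
  We will also choose a \emph{representative} $s^*$ of $s$ from a list of $n^{O(1)}$ $j$-simplices, so that
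  \begin{equation}
    \label{eq:rep}
    |W(\phi) \cap W(\phi^*)| \geq 2\beta_j
  \end{equation}
  for all flags $\phi$ of $s$. Here $\phi^*$ is the corresponding flag of $s^*$.

  For $j = 0$, choose the sets arbitrarily, which is possible because $r(d) \geq k$ implies $d \geq 2k$.
  Then apply Lemma~\ref{lemma:net} with $m = 1$ and $U^1 = S$.

  For $j \geq 1$, let $\phi = (s_0, \dots, s_j)$ and $\psi = (s_0, \dots, s_{j-1})$.
  At most $k$ symbols of $F(s_{j-1})$ are missing from $F(s_j)$.
  By~\eqref{eq:rep}, the set $W(\psi) \cap W(\psi^*) \cap F(s_j)$ has at least
  $2\beta_{j-1} - k \geq \beta_{j-1}$ elements, and we choose $W(\phi)$ inside it.
  Now group the $j$-simplices according to the ordered list of representatives of their $(j-1)$-faces.
  There are $n^{O(1)}$ groups.
  Within a group, corresponding flags $\phi$ have the same $\psi^*$,
  so their sets $W(\phi)$ lie in the same set $W(\psi^*)$ of size $b_{j-1}$.
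  Lemma~\ref{lemma:net} with $m = (j+1)!$ provides $n^{O(1)}$ representatives for each group.

  Finally, put $C(s) = A(s^*)$. This set contains $W(\phi^*)$ for each flag $\phi$ of $s$.
  By induction on $j$, we obtain
  $W(\phi) \cap W(\phi^*) \subseteq F(s_j) \cap C(s_0) \cap \dots \cap C(s_j)$,
  and the claim follows from~\eqref{eq:rep}.
\end{proof}

\begin{lemma}[Reduction Lemma]
  \label{lemma:reduction}
  Suppose $r(d) \geq k$. Let $L$ be an upper bound on $f_j$ for all $j < k$ and all restrictions of $G$.
  Let $f \geq 1$ be an upper bound on $f_k(G|_F)$ for all cells $F$ with $|F| \geq r(d)$.
  Then $f_k(G) \leq n^{O(1)} L^k f$.
\end{lemma}
\begin{proof}
  Consider formal sums of tuples $(A_0, \dots, A_j) \in \cA^{j+1}$, with repetitions allowed.
  The boundary of a tuple is the sum of the tuples obtained by deleting one entry.
  We define a chain map $\Phi$ from tuples with $j \leq k+1$ to chains of $G$.
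  Put $\Phi(A_0) = A_0$.
  For $j \geq 1$, the chain $\Phi\partial(A_0, \dots, A_j)$ is by induction a cycle
  in the restriction by $A_0 \cap \dots \cap A_j$.
  Let $\Phi(A_0, \dots, A_j)$ be a smallest filling of it in that restriction.
  Then $|\Phi(A_0, \dots, A_j)| \leq (j+1)!\, L^j$ for $j \leq k$, and
  \begin{equation}
    \label{eq:cheap}
    |\Phi(A_0, \dots, A_{k+1})| \leq (k+2)!\, L^k f
    \qquad\text{if } |A_0 \cap \dots \cap A_{k+1}| \geq r(d).
  \end{equation}

  The second barycentric subdivision of a $j$-cell $F$, $j \leq k$, is the sum of all
  flags $(s_0, \dots, s_j)$ of $j$-simplices with $F(s_j) = F$.
  This is a chain map, since every $1$-cell has exactly two end-points
  and two nested cells whose dimensions differ by two have exactly two cells between them.
  The sum has at most $(j+1)!\, n^j$ terms. Summing over the same flags, define
  \begin{align*}
    \alpha(F) &= \sum \bigl(A(s_0), \dots, A(s_j)\bigr), \qquad
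    \gamma(F) = \sum \bigl(C(s_0), \dots, C(s_j)\bigr), \\
    \pi(F) &= \sum \sum_{i=0}^j \bigl(A(s_0), \dots, A(s_i), C(s_i), \dots, C(s_j)\bigr).
  \end{align*}
  Then $\alpha$ and $\gamma$ are chain maps, and $\pi$ is the usual prism operator,
  so $\partial\pi + \pi\partial = \alpha + \gamma$.

  We claim that $\Phi\alpha$ is the identity. This is clear for $0$-cells.
  For a $j$-cell $F$, every entry of every tuple in $\alpha(F)$ contains $F$,
  so $\Phi\alpha(F)$ is either $0$ or $F$.
  By induction its boundary is $\partial F \neq 0$, which proves the claim.

  Now let $z \neq 0$ be a $k$-cycle. It is a sum of boundaries of $(k+1)$-cells $Q$,
  so $\gamma(z)$ lies in the span of the vectors $\gamma(\partial Q)$.
  This span has dimension $n^{O(1)}$, because $C$ takes $n^{O(1)}$ values.
  Choosing a basis among these vectors, we find a $(k+1)$-chain $y$ with $|y| \leq n^{O(1)}$
  such that the cycle $z' = z + \partial y$ satisfies $\gamma(z') = 0$. Therefore
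  \[ z' = \Phi\alpha(z') = \Phi\partial\pi(z') = \partial\,\Phi\pi(z'), \]
  and $y + \Phi\pi(z')$ is a filling of $z$.
  Since $|z'| \leq |z| + n|y|$, the chain $\pi(z')$ consists of $n^{O(1)}|z|$ tuples.
  By Lemma~\ref{lemma:centers}, the estimate~\eqref{eq:cheap} applies to each of them.
\end{proof}

It remains to iterate the Reduction Lemma.

\begin{theorem}
  \label{thm:upper}
  Fix $k \geq 0$ and let $\epsilon_k = 2/(k+2)!$.
  If an abstract polytope $G$ on $n$ symbols satisfies dimension reduction of order $k$, then
  \[ f_k(G) \leq \exp\bigl(O(n^{1-\epsilon_k} \log^2 n)\bigr). \]
  In particular, this holds for simple polytopes with $n$ facets
  and for simplicial spheres with $n$ vertices, in every dimension.
\end{theorem}
\begin{proof}
  For $k = 0$, use the diameter bound of~\cite{EHRR10} stated in the introduction.
  Let $k \geq 1$, and note that $\epsilon_{k-1} = (k+2)\epsilon_k \leq 1$.
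  Restrictions inherit the assumptions, so by induction we can take
  $\log L = O(n^{1-\epsilon_{k-1}} \log^2 n)$ in Lemma~\ref{lemma:reduction}.
  Let $d_0 = \kappa n^{1-\epsilon_k}$, where the constant $\kappa \geq 1$ is so large that $r(d_0) \geq k$.

  As long as the current dimension $d$ is at least $d_0$,
  pass to a restriction by at least $r(d)$ symbols that maximizes $f_k$.
  Each step lowers $\log f_k$ by at most $O(n^{1-\epsilon_{k-1}} \log^2 n)$.
  For $d_0 \leq x \leq n$, the number of steps that start in a dimension between $x$ and $2x$
  is at most $1 + x/r(x) = O((n/x)^{k+1})$.
  Summing over $x = d_0, 2d_0, 4d_0, \dots$ gives $O(n^{(k+1)\epsilon_k})$ steps.
  The last restriction has dimension less than $d_0$, and hence at most $n^{d_0}$ cells of dimension $k+1$.
  Altogether,
  \[ \log f_k(G) \leq O\bigl(n^{(k+1)\epsilon_k + 1 - \epsilon_{k-1}} \log^2 n\bigr) + d_0 \log n
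     = O(n^{1-\epsilon_k}\log^2 n). \qedhere \]
\end{proof}

\section{A sphere construction}

We now construct a sphere whose dual graph has a cut with two properties.
The edges of the cut carry labels $t \in \{0, \dots, T\}$, where $T$ is exponentially large,
and labels on a common $2$-cell are close to each other.
Moreover, a short cycle crosses the cut only at the labels $0$ and $T$.
A filling of this cycle has to run along the whole cut.
The cut thus plays the role of the exponentially long spindle of~\cite{Hah12},
and the difficulty is to surround it by a sphere with few vertices.

As in~\cite{Hah12}, symbols are arranged in rows, which we change one at a time.
Each symbol also has a height, and symbols of height $c$ encode $t$ up to an error of about $R^c$.
Sets with few high symbols will be allowed regardless of $t$.
All other sets will determine $t$ approximately.

Fix integers $g \geq 1$, $R \geq 2$ and $H \geq 1$, and put
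\[ N = H + 4, \qquad T = R^H - 1, \qquad \lambda_c = (g+1)R^{c+g}, \qquad \nu = (g+1)(g+2). \]
There will be $N$ rows. The parameters $t$ and $t'$ always range over $\{0, \dots, T\}$.
A \emph{box} is a full-dimensional product of intervals with integer end-points in $[0,m]^\nu$.
The encoding is given by the next lemma,
whose last part is a variant of the tree codes of Schulman~\cite{Sch96}.

\begin{lemma}
  \label{lemma:code}
  There are an integer $m \leq \kappa R^{\kappa} N^{1/g^2}$, where $\kappa$ depends only on $g$,
  and boxes $P^c_\ell(t)$ for $0 \leq c \leq H$ and $\ell \in [N]$, with the following properties.
  We have $P^0_\ell(t) = [0,m]^\nu$, the box $P^H_\ell(t)$ does not depend on $t$, and:
  \begin{enumerate}[(a)]
    \item For $c < H$ and $t \geq 1$, the set
      $P^c_\ell(t-1) \cap P^c_\ell(t) \cap P^{c+1}_\ell(t-1) \cap P^{c+1}_\ell(t)$ is a box.
    \item If $c \geq 1$ and $0 < t - t' < \lambda_c$, then
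      $P^b_\ell(t') \cap P^b_\ell(t) \subseteq P^b_\ell(t-1)$ for all $b \geq c-1$.
    \item If $1 \leq c \leq e < H$ and $\lambda_e \leq t - t' < \lambda_{e+1}$, then at most $e-c$ rows $\ell$
      have $P^b_\ell(t') \cap P^b_\ell(t) \neq \emptyset$ for some $b \in \{c, \dots, e\}$.
  \end{enumerate}
\end{lemma}

We need the general form of the Local Lemma~\cite{AS00}.

\begin{theorem}[Lovász' Local Lemma]
  Consider finitely many events $B$ with weights $\xi_B \in [0,1)$.
  Suppose that each $B$ is mutually independent of the other events outside a set $D(B)$,
  and that $\Pr[B] \leq \xi_B \prod_{B' \in D(B)} (1 - \xi_{B'})$.
  Then with positive probability none of the events occurs.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lemma:code}]
  Put
  \[ a = 2g(g+1), \quad K = 2g(g+1)^2R^{2g+3}, \quad q = \lceil (24aKN)^{1/g^2} \rceil, \quad w = (g+2)R^{g+1}, \]
  and $m = 2qw$. For every row $\ell$, \emph{level} $1 \leq i < H+g$ and \emph{position} $0 \leq u \leq T+g$,
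  choose $x_\ell(i,u) \in \{0, \dots, q-1\}$ independently and uniformly at random.
  Let $I_\ell(i,u)$ be the unit interval with left end-point $2(w\, x_\ell(i,u) + (u \bmod w))$.
  Two such intervals meet only if their random values agree and their positions are congruent modulo $w$.

  Index the $\nu$ coordinates by $\Z_{g+1} \times \Z_{g+2}$.
  Write $t_i = \lfloor t/R^i \rfloor$, and call $\{t_i, \dots, t_i+g\}$ the \emph{window} of $t$ on level $i$.
  It contains every residue modulo $g+2$ except one.
  Let $\Lambda_\ell(i,t)$ be the box in which, for every $u$ in this window,
  the coordinate $(i,u)$ is restricted to $I_\ell(i,u)$. For $c \geq 1$, define
  \[ P^c_\ell(t) = \Lambda_\ell(c,t) \cap \dots \cap \Lambda_\ell(c+g-1,t). \]
  Since $t_i = 0$ for $i \geq H$, the box $P^H_\ell(t)$ does not depend on $t$.

  (a) The four boxes involve at most $g+1$ consecutive levels,
  and at most $g+2$ consecutive positions on each level.
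  So each coordinate is restricted to at most one interval.

  (b) It suffices to show $\Lambda_\ell(i,t') \cap \Lambda_\ell(i,t) \subseteq \Lambda_\ell(i,t-1)$
  for all levels $i \geq c-1$.
  If $t_i - t'_i \leq 1$, this holds because $(t-1)_i \in \{t'_i, t_i\}$.
  Otherwise, one of $u' = t'_i$ and $u' = t'_i+1$ is congruent modulo $g+2$ to a position $u$ in the window of $t$.
  We have $0 < u - u' \leq \lambda_c/R^{c-1} + g < w$.
  The two boxes then restrict the same coordinate to disjoint intervals, so they are disjoint.

  (c) Call $s = e-c+1$ the \emph{span}, and consider the bad event that at least $s$ rows have such an intersection.
  It is determined by $(c, e, t_c, t'_c)$, and we keep one event for each quadruple that occurs.
  On every level $i < e+g$, the windows of $t$ and $t'$ are disjoint and share at least $g$ residues.
  For given $\ell$ and $b$, an intersection therefore requires $g^2$ equalities between disjoint pairs of random values.
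  The rows are independent, so the bad event has probability at most
  \[ \binom{N}{s} \bigl(s q^{-g^2}\bigr)^s \leq \bigl(3N q^{-g^2}\bigr)^s \leq (8aK)^{-s}. \]

  An event of span $s$ involves at most $gs$ levels, and hence at most $as$ pairs $(i,u)$.
  Conversely, fix $(i,u)$ and count the events of span $s$ that involve it.
  There are at most $gs$ choices of $c$,
  and at most $(g+1)R^{s+g}$ choices for the one of $t_c, t'_c$ whose window on level $i$ contains $u$.
  The other one differs from it by at most $\lambda_{e+1}/R^c = (g+1)R^{s+g}$.
  This gives at most $2g(g+1)^2 s R^{2s+2g} \leq K^s$ events.

  Give weight $(4aK)^{-s}$ to the events of span $s$.
  The events that involve a fixed pair $(i,u)$ have total weight at most $\sum_{s \geq 1} (4a)^{-s} \leq 1/(2a)$.
  For an event of span $s$, the product in the Local Lemma is thus at least $(1 - 1/(2a))^{as} \geq 2^{-s}$.
  So the Local Lemma applies, and some outcome avoids all bad events.
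\end{proof}

We will recognize a ball by shelling it.
Given an order of the facets of a pure simplicial complex,
the \emph{owner} of a face is the first facet that contains it.
The order is a \emph{shelling} if every facet owns a unique minimal face.
Call a subcomplex \emph{closed} if it contains the owner of each of its faces, including that of the empty face.
We use three facts.
\begin{itemize}
  \item Unions and intersections of closed subcomplexes are closed,
    and the induced order shells every closed subcomplex.
  \item If $Q' \subseteq Q$ are closed, and $\Delta$ is a shellable complex of the same dimension
    with $\Delta \cap Q = Q'$, then $\Delta \cup Q$ is shellable.
    Indeed, when we add the facets of $Q$ that are not in $Q'$ in the given order,
    the new faces in each step are exactly those owned by the added facet.
  \item The lexicographic order shells a join of shelled complexes, and owners are taken in each factor separately.
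\end{itemize}

Let $\Gamma$ be the barycentric subdivision of the complex of unit cubes in $[0,m]^\nu \times [-1,2H]$.
A point with last coordinate $y$ has \emph{height} $\lceil y/2 \rceil$.
The height of a simplex is the largest height of its vertices, or $0$ if it is empty.
Let $0 \leq b < H$, and let $P^b, \dots, P^H$ be boxes such that each $P^{c-1} \cap P^c$ is a box.
The \emph{tower} with these boxes and \emph{floor} $b$ is the subcomplex of $\Gamma$ formed by
\begin{align*}
  \text{the \emph{rooms}}\quad & P^c \times [2c-1, 2c], && b \leq c \leq H, \\
  \text{and the \emph{shafts}}\quad & (P^{c-1} \cap P^c) \times [2c-2, 2c-1], && b < c \leq H.
\end{align*}
Its horizontal slice at $y$ is $P^c$ if $2c-1 \leq y \leq 2c$, and $P^{c-1} \cap P^c$ if $2c-2 < y < 2c-1$.
In particular, its points of height $c$ lie over $P^c$,
and its non-empty simplices of height $c$ lie in room $c$ or shaft $c$.

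\begin{lemma}
  \label{lemma:tower}
  Let $\cT' \subseteq \cT$ be towers with the same floor.
  Then $\cT$ has a shelling along which heights do not decrease and in which $\cT'$ is closed.
  In particular, every non-empty face has the same height as its owner.
\end{lemma}
\begin{proof}
  Let $b$ be the floor and let $P'^c$ be the boxes of $\cT'$.
  Choose unit cubes $o_b \subseteq P'^b$, and $o_c \subseteq P'^{c-1} \cap P'^c$ for $c > b$.
  We first order the unit cubes of $\cT$. We begin with room $b$.
  For $c = b+1, \dots, H$ we continue with three groups:
  shaft $c$ of $\cT'$, then room $c$ of $\cT$, then the rest of shaft $c$ of $\cT$.
  Room $b$ and each group are ordered by the $\ell_1$-distance of the horizontal projection from the respective $o_c$.

  Call a side facet of a cube $Z$ \emph{inner} if the neighbor across it is closer to $o_c$.
  That neighbor comes before $Z$.
  No two inner facets are opposite, and there is at least one unless $Z$ lies over $o_c$.
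  If another cube $Z'$ meets $Z$ outside the inner facets, then a comparison of coordinates shows that
  the projection of $Z$ lies in the smallest box containing $o_c$ and the projection of $Z'$.
  In that case, if $Z'$ is in shaft $c$ of $\cT'$, then $Z$ projects into $P'^{c-1} \cap P'^c$;
  and if $Z'$ is in the same layer as $Z$, then it comes after $Z$.
  So $Z$ meets the earlier cubes exactly in its inner facets, together with
  \begin{itemize}
    \item its bottom facet, if $Z$ is in a shaft of $\cT'$ or directly above one;
    \item its bottom and top facets, if $Z$ is in the rest of a shaft.
      In this case $Z$ does not lie over $o_c$.
  \end{itemize}
  For every cube but the first, this collection contains some facet $E$ without the opposite facet $E'$.
  It is therefore the beginning of a shelling of $\partial Z$: by induction on the dimension,
  every order of the facets of a cube that starts with $E$ and ends with $E'$ is a shelling.
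  We have obtained a shelling of the cubical complex in the sense of~\cite[Definition~8.1]{Zie95}.

  Such a shelling lifts to a shelling of the barycentric subdivision that runs through the cubes in the same order.
  To see this, lift the above shelling of $\partial Z$ by induction on the dimension,
  and cone its simplices from the center of $Z$.

  It remains to check that $\cT'$ is closed. It contains the first cube.
  Let $\sigma \in \cT'$ be non-empty of height $c$.
  If $\sigma$ lies in shaft $c$ of $\cT'$, then so does the first cube containing it.
  Otherwise, $\sigma$ lies in room $c$ of $\cT'$, and the first cube containing it
  is the one closest to $o_c$ among those in room $c$ of $\cT$.
  This cube lies over $P'^c$, since $P'^c$ is a box containing $o_c$.
\end{proof}

Let $\Omega$ be the join of $N$ copies of $\Gamma$, the \emph{rows}.
It is a ball whose facets have $(\nu+2)N$ vertices.
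For $\sigma \in \Omega$, let $n_i(\sigma)$ be the number of rows in which $\sigma$ has height at least $i$. Define
\[ L_c = \{ \sigma \in \Omega ~:~ n_i(\sigma) \leq H+1-i \text{ for all } c < i \leq H \}, \]
so that $L_0 \subseteq \dots \subseteq L_H = \Omega$.
Let $\cT_b(t)$ be the join, over all rows $\ell$, of the towers with floor $b$ and boxes $P^c_\ell(t)$.
Our complex is
\[ \Delta = L_0 \cup \bigcup_{c=1}^H \bigcup_{t=0}^T Q(c,t),
   \qquad\text{where } Q(c,t) = L_c \cap \cT_{c-1}(t). \]

\begin{lemma}[Localization Lemma]
  \label{lemma:local}
  If $\sigma \in Q(c,t) \cap Q(c,t')$ and $\sigma \notin L_{c-1}$, then $|t - t'| < \lambda_c$.
\end{lemma}
\begin{proof}
  Otherwise $\lambda_e \leq |t - t'| < \lambda_{e+1}$ for some $e \geq c$, and $e < H$ because $T < \lambda_H$.
  Since $\sigma \in L_c \setminus L_{c-1}$, we have $n_c(\sigma) \geq H+2-c$ and $n_{e+1}(\sigma) \leq H-e$.
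  So there are at least $e-c+2$ rows $\ell$ in which $\sigma$ has a vertex of some height $b \in \{c, \dots, e\}$.
  Such a vertex lies over $P^b_\ell(t) \cap P^b_\ell(t')$. This contradicts Lemma~\ref{lemma:code}(c).
\end{proof}

\begin{lemma}
  \label{lemma:shellable}
  The complex $\Delta$ is pure and shellable, and it has the same dimension as $\Omega$.
\end{lemma}
\begin{proof}
  Shell a join of towers with floor $b$ using Lemma~\ref{lemma:tower}.
  Passing from a face to its owner preserves the heights of the non-empty rows
  and gives height $b$ to the empty rows. So it preserves $n_i$ for $i > b$,
  and the intersection of the join with $L_c$ is closed for every $c \geq b$.
  As $\Gamma$ is itself a tower with floor $0$, the complex $L_0$ is shellable.

  We add the complexes $Q = Q(c,t)$ in lexicographic order of $(c,t)$.
  We claim that $Q$ meets the union of its predecessors, including $L_0$, in
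  \[ Q' = \bigl(Q \cap L_{c-1}\bigr) \cup \bigl(Q \cap \cT_{c-1}(t-1)\bigr), \]
  where the second term is omitted if $t = 0$.
  The first term lies in $Q(c-1,t)$, or in $L_0$ if $c = 1$, and the second lies in $Q(c,t-1)$.
  Conversely, suppose that $\sigma \in Q \setminus L_{c-1}$ lies in a predecessor.
  The predecessor must be $Q(c,t')$ with $t' < t$, as all others are contained in $L_{c-1}$.
  The Localization Lemma gives $t - t' < \lambda_c$.
  Applying Lemma~\ref{lemma:code}(b) to the horizontal slices, we get $\sigma \in \cT_{c-1}(t-1)$.
  This proves the claim.

  For $t \geq 1$, Lemma~\ref{lemma:code}(a) shows that in each row the towers for $t$ and $t-1$ intersect in a tower.
  We use it as $\cT'$ in Lemma~\ref{lemma:tower}; for $t = 0$ we use the whole tower.
  In the resulting shelling of $\cT_{c-1}(t)$, both $Q$ and $Q'$ are closed.
  Hence adding $Q$ preserves shellability.
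\end{proof}

Let $d \geq (\nu+2)N$, and let $\Delta^+$ be the join of $\Delta$ with a simplex $E$
on $d - (\nu+2)N$ new vertices.
A shellable complex in which every ridge lies in at most two facets is a PL ball or sphere~\cite{DK74}.
Since $\Delta^+$ is a full-dimensional subcomplex of the ball $\Omega * E$, it is a PL ball.
Adding a cone with a new apex over its boundary gives a PL sphere $\Sigma$ of dimension $d-1$.

\begin{lemma}
  \label{lemma:cycle}
  Suppose $T \geq \lambda_1$, and let $M$ be the number of facets of $\Gamma$.
  Then the dual graph of $\Sigma$ contains a cycle $z$ with $|z| \leq 2NM$ and $\Fill(z) \geq T/\lambda_1$.
\end{lemma}
\begin{proof}
  For a facet $A$ of $\Sigma$, let $\hat A$ be the unique facet of $\Delta$
  such that $\hat A \cup E$ contains all vertices of $A$ other than the apex.
  Call $A$ \emph{high} if $n_1(\hat A) = N$, and \emph{low} otherwise.
  A \emph{cut edge} joins a high and a low facet.

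  Let $F$ be a $2$-cell with a cut edge in its boundary, and let $\sigma$ be the part of $F$ in $\Omega$.
  For every facet $A \supseteq F$, the set $\sigma$ consists of all but at most three vertices of $\hat A$.
  Taking $A$ high gives $n_1(\sigma) \geq N - 3 > H$, so $\sigma \notin L_0$.
  If $A \supseteq F$ is low, then $\hat A \notin L_0$, and $\hat A$ has a row of height $0$.
  Hence $\hat A \in Q(1,t)$ for some $t$.
  We label every cut edge by such a $t$ for its low end-point.
  The Localization Lemma, applied to $\sigma$, shows that any admissible labels of cut edges
  of the same $2$-cell differ by less than $\lambda_1$.

  To construct the cycle, fix in every row a facet of room $H$ and a facet of room $0$.
  Neither room depends on $t$.
  For $t \in \{0, T\}$, join these two facets by a simple path in the dual graph of the tower for $t$ with floor $0$,
  along which the height never increases.
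  Such a path exists because, in the shelling of Lemma~\ref{lemma:tower},
  every facet but the first has an earlier neighbor, and the dual graph of room $0$ is connected.
  The first facet of height $c-1$ on the path lies in room $c-1$.

  Now combine the rows. For $c = H, \dots, 1$, advance one row at a time until it reaches height $c-1$.
  These moves stay in $Q(c,t)$. Then finish the paths in room $0$, which stays in $L_0$.
  Adding $E$ to each facet, we get two paths in the dual graph of $\Sigma$
  with the same end-points and length at most $NM$ each.
  Each of them has exactly one cut edge, which admits the label $0$ or $T$, respectively.
  These edges are distinct since $T \geq \lambda_1$, and we give them these labels.
  The sum of the two paths decomposes into cycles, each with an even number of cut edges.
  Let $z$ be the one that contains both.

  Fix a filling of $z$. For each $\tau \in \{0, \dots, T-1\}$,
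  the cycle $z$ has exactly one cut edge with label at most $\tau$.
  So some $2$-cell of the filling has an odd number of such edges.
  Its total number of cut edges is even, so it also has one with label greater than $\tau$.
  One $2$-cell can do this for at most $\lambda_1$ values of $\tau$.
  Hence the filling has at least $T/\lambda_1$ cells.
\end{proof}

Choosing the parameters gives the result of this section.

\begin{theorem}
  \label{thm:lower}
  For every $\epsilon > 0$ there is an $\eta > 0$ such that the following holds
  for all sufficiently large $d$ and all $n \geq d^{3+\epsilon}$.
  There is a PL sphere of dimension $d-1$ with at most $n$ vertices
  whose dual graph contains a cycle $z$ with $|z| \leq n$ and $\Fill(z) \geq n^{\eta d}$.
\end{theorem}
\begin{proof}
  Choose $g$ with $\nu/g^2 \leq 1 + \epsilon/2$. Put $N = \lfloor d/(\nu+2) \rfloor$ and $H = N-4$.
  Up to a factor depending on $g$, the complex $\Gamma$ has at most $N m^\nu$ vertices and facets.
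  So there is a constant $\kappa = \kappa(g) \geq 1$ such that
  both the number of vertices of $\Sigma$ and $2NM$ are at most
  \[ \kappa R^{\kappa} N^{2 + \nu/g^2} \leq \kappa R^{\kappa} d^{3+\epsilon/2} \leq \kappa R^{\kappa} n^{1-\delta},
     \qquad\text{where } \delta = \frac{\epsilon}{6+2\epsilon}. \]
  Take $R = \lfloor n^{\delta/(2\kappa)} \rfloor$.
  For large $d$, this bound is at most $n$, and we have $R \geq n^{\delta/(4\kappa)} \geq 2$ and $H \geq d/(2\nu+4)$.
  Moreover,
  \[ \frac{T}{\lambda_1} = \frac{R^H - 1}{(g+1)R^{g+1}} \geq R^{H/2}. \]
  The theorem follows from Lemma~\ref{lemma:cycle}.
\end{proof}

\section{Discussion}

Taking $d = \lfloor n^{1/(3+\epsilon)} \rfloor$ in Theorem~\ref{thm:lower}, and letting $\epsilon$ tend to $0$,
gives spheres with $f_1 \geq \exp(n^{1/3-o(1)})$.
So the stretched exponential form of Theorem~\ref{thm:upper} is necessary for $k = 1$.
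Conversely, Theorem~\ref{thm:upper} shows that Theorem~\ref{thm:lower} needs a superlinear lower bound on $n$,
since $f_1 \leq \exp(o(d))$ when $n \leq d^{3/2-\epsilon}$.
We have not determined the true exponent between $1/3$ and $2/3$.
We have also not extended the construction to $k \geq 2$,
where the values of $\epsilon_k$ can probably be improved.

The construction of~\cite{Hah12} shows how little strong adjacency and end-point count
say about paths. Theorem~\ref{thm:lower} shows that, when there are many symbols,
all of Kim's properties considered here say as little about cycles, even for a sphere.
Its lower bound also holds for fillings by integer chains or by discs, since these can be reduced modulo~$2$.
In contrast, the Reduction Lemma chooses a basis over a field,
and it does not bound the multiplicities in an integer filling.

The main open question concerns convex polytopes.
Theorem~\ref{thm:upper} applies to them, but our construction gives no lower bound for them.
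Is $f_1$ quasi-polynomial on simple polytopes?
By Theorem~\ref{thm:lower}, a proof would have to use a property that fails for PL spheres,
which the Kalai--Kleitman argument does not do.

{\small
\begin{thebibliography}{EHRR10}

\bibitem[AD74]{AD74}
I.~Adler and G.~B. Dantzig.
Maximum diameter of abstract polytopes.
\emph{Math. Programming Study} 1 (1974), 20--40.

\bibitem[AS00]{AS00}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}. Second edition, Wiley, 2000.

\bibitem[BDM26]{BDM26}
J.~Baligács, Y.~Disser and N.~Mosis.
Finding the sink of an acyclic unique sink orientation takes superpolynomial time.
arXiv:2612.37748.

\bibitem[BK14]{BK14}
T.~C. Bogart and E.~D. Kim.
Superlinear subset partition graphs with dimension reduction, strong adjacency, and endpoint count.
arXiv:1409.7133.

\bibitem[BM26]{BM26}
B.~Benedetti and G.~Menara.
Diameter bounds for complexes that are close to flag or close to normal.
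arXiv:2611.08071.

\bibitem[CS16]{CS16}
F.~Criado and F.~Santos.
The maximum diameter of pure simplicial complexes and pseudo-manifolds.
arXiv:1603.06238.

\bibitem[DK74]{DK74}
G.~Danaraj and V.~Klee.
Shellings of spheres and polytopes.
\emph{Duke Math. J.} 41 (1974), 443--451.

\bibitem[Dot12]{Dot12}
D.~Dotterrer.
The filling problem in the cube.
arXiv:1202.5788.

\bibitem[EHRR10]{EHRR10}
F.~Eisenbrand, N.~Hähnle, A.~Razborov and T.~Rothvoß.
Diameter of polyhedra: limits of abstraction.
\emph{Math. Oper. Res.} 35 (2010), 786--794.

\bibitem[FS11]{FS11}
J.~Fox and B.~Sudakov.
Dependent random choice.
\emph{Random Structures Algorithms} 38 (2011), 68--99.

\bibitem[Gro10]{Gro10}
M.~Gromov.
Singularities, expanders and topology of maps. Part 2.
\emph{Geom. Funct. Anal.} 20 (2010), 416--526.

\bibitem[H{\"a}h12]{Hah12}
N.~Hähnle.
Constructing subset partition graphs with strong adjacency and end-point count properties.
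arXiv preprint, March 2012.

\bibitem[Kim11]{Kim11}
E.~D. Kim.
Polyhedral graph abstractions and an approach to the Linear Hirsch Conjecture.
arXiv:1103.3362.

\bibitem[KK92]{KK92}
G.~Kalai and D.~J. Kleitman.
A quasi-polynomial bound for the diameter of graphs of polyhedra.
\emph{Bull. Amer. Math. Soc.} 26 (1992), 315--316.

\bibitem[KM18]{KM18}
D.~N. Kozlov and R.~Meshulam.
Quantitative aspects of acyclicity.
arXiv:1802.03210.

\bibitem[LM06]{LM06}
N.~Linial and R.~Meshulam.
Homological connectivity of random 2-complexes.
\emph{Combinatorica} 26 (2006), 475--487.

\bibitem[Ope26]{Ope26}
OpenAI.
Superpolynomial graph diameter of simple polytopes.
Preprint, 2026. Cited after~\cite{BDM26}.

\bibitem[Sch96]{Sch96}
L.~J. Schulman.
Coding for interactive communication.
\emph{IEEE Trans. Inform. Theory} 42 (1996), 1745--1756.

\bibitem[Zie95]{Zie95}
G.~M. Ziegler.
\emph{Lectures on Polytopes}. Springer, 1995.

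\end{thebibliography}
}

\end{document}
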